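# Minimax-Optimal Graph Bandit Learning with Side-Observations and Switching Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic bandits in which the agent walks on a constraint graph with $K$ nodes and receives random side-observations. The feedback graph has independence number at most $\alpha$ and edge probabilities at least $p$. We design an algorithm that knows only the constraint graph and the horizon $T$ and has regret

$$\mathcal O\Big(\min_{M\ge0}\big\{ML+S(T/S)^{2^{-M}}\big\}\Big),\qquad S=\sqrt{\alpha T\log(eK/\alpha)/p}.$$

Here $L$ is the largest number of edges needed to connect $\alpha$ nodes of the constraint graph. This improves both terms of the bound of Gong and Zhang. A matching lower bound determines the minimax regret, up to universal constants, for all $K$, $p$, $T$, all $\alpha\ge2$ and every bound on the diameter. The rate is also tight for each individual constraint graph, except in a narrow range of horizons where the bounds may differ by a triply logarithmic factor.

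## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent learns the value of its actions by trying them (Lattimore and Szepesvári 2020). A mobile agent departs from this model in two ways. Its sensors report on locations other than its own, and it must travel to a location before using it.

Gong and Zhang (2025) combine these features in the *graph bandit problem*, where a feedback graph $G_r$ governs observations and a constraint graph $G_c$ governs moves. Their main minimax guarantee (their Theorem 3.1) is

$$\mathcal O\Big(\sqrt{\alpha T/p_*}\,\log T+\frac{\chi D\log T}{\log(1+p_*/2)}\Big).\tag{1}$$

Here $\alpha$ and $\chi$ are the independence and clique-partition numbers of $G_r$, $p_*$ is the smallest observation probability, and $D$ is the diameter of $G_c$.

The second term pays for a trip across the whole graph at every switch. It grows with $\chi$, which can far exceed $\alpha$, and also with $1/p_*$ and $T$. We determine how much of this cost is necessary.

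**Contributions.** We give a graph-agnostic algorithm whose statistical term is $\sqrt{\alpha T\log(eK/\alpha)/p_*}$ and whose travel term is $\mathcal O(L\log\log(16+L))$, where $L\le\min\{K,\alpha D\}$ (Theorem 3.1). This bound on travel does not involve $\chi$, $p_*$ or $T$. A version that is not told the horizon still improves both terms of (1) (Corollary 3.1).

We also prove matching lower bounds, which hold even for algorithms that know the feedback graph (Theorem 3.2). They show that the regret is not simply the statistical cost plus the length of one tour. When these two quantities are comparable, a doubly logarithmic factor is unavoidable.

Optimality here refers to the worst feedback graph with given parameters $\alpha\ge2$ and $p_*$. We do not address gap-dependent bounds.

### Related Work

Feedback graphs originate with Mannor and Shamir (2011). For stochastic rewards and free movement, Cohen, Hazan, and Koren (2016) and Lykouris, Tardos, and Wali (2020) obtain regret $\tilde{\mathcal O}(\sqrt{\alpha T})$. Eldowa et al. (2023) obtain $\mathcal O(\sqrt{\alpha T\log(eK/\alpha)})$ when the graph is revealed to the learner. Chen, He, and Zhang (2023) match this rate on unions of cliques, using a mixture argument that we also use. Esposito et al. (2022) treat unknown edge probabilities up to logarithmic factors. None of these works restricts movement.

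Without side-observations, Zhang, Johansson, and Li (2022) prove regret $\mathcal O(\sqrt{KT\log T}+DK\log T)$ on a constraint graph. Simchi-Levi and Xu (2019) relate switching budgets to Hamiltonian paths. Doubly exponential schedules, and lower bounds built from time windows, come from work on few switches, batches and passes (Cesa-Bianchi, Dekel, and Shamir 2013; Perchet et al. 2016; Gao et al. 2019; Agarwal, Khanna, and Patil 2022). We borrow both ideas. Feedback graphs with switching costs have also been studied for adversarial losses, where the typical rate is $T^{2/3}$ (Arora, Marinov, and Mohri 2019; Cesa-Bianchi et al. 2026).

Our confidence bonus is that of MOSS (Audibert and Bubeck 2009). Fixing one visiting order in advance is the idea behind universal tours (Jia et al. 2005).

## 2 Problem Formulation

The agent starts at a node $s_0$ of a known, undirected, connected graph $G_c=(V,E_c)$ with $K\ge2$ nodes. In round $t$ it moves to a neighbor $s_t$ of $s_{t-1}$. The feedback graph $G_r=(V,E_r)$ is also undirected. Both graphs contain all self-loops, so every node is its own neighbor.

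For each $G_r$-neighbor $v$ of $s_t$, the agent sees a fresh reward of $v$ with probability $p_{s_tv}$. It sees nothing else. The rewards of $v$ are identically distributed in $[0,1]$ with mean $\mu_v$, and all rewards and observation events are independent. With $\mu^*=\mu_{s^*}=\max_v\mu_v$, the regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{s_t}).$$

From now on, $\alpha\in\{2,\dots,K\}$ is any upper bound on the independence number of $G_r$, and $p>0$ is any lower bound on its edge probabilities. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Let $d$ be the distance in $G_c$, counted in edges, and let $D$ be the diameter. The *Steiner $k$-diameter* $L_k$ is the least number such that any $k$ nodes lie in a connected subgraph with at most $L_k$ edges (Chartrand et al. 1989). Put

$$L=L_\alpha,\qquad \kappa=\log(eK/\alpha),\qquad c=\alpha\kappa/p,\qquad S=\sqrt{cT}.$$

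Then $D\le L\le\min\{K-1,(\alpha-1)D\}$. Our rate is

$$\Phi(S,L)=\inf_{M\in\{0,1,2,\dots\}}\big\{ML+S(T/S)^{2^{-M}}\big\}.\tag{2}$$

It balances the cost of $M$ tours against the regret that remains after them. The function $\Phi$ is nondecreasing in both arguments, and $\Phi(\lambda S,\lambda L)\le\lambda\Phi(S,L)$ for $\lambda\ge1$. It equals $T$ if $S\ge T$. For $S<T$, Appendix C shows that

$$\Phi(S,L)\asymp\min\Big\{T,\ S+L\log\Big(2+\frac{\log(T/S)}{\log(2+L/S)}\Big)\Big\}.\tag{3}$$

## 3 Methods

**Offline planning.** The agent finds out which nodes deserve a visit only while it travels. We therefore fix an order that keeps the route short whichever nodes are selected. The *price* $w_j$ pays for the $j$-th stop of a route.

**Lemma 3.1** *One can compute in polynomial time an order on $V$ and prices $w_1\ge\dots\ge w_K\ge1$ with two properties:*

1. *From any starting node, visiting any $k$ nodes in this order along shortest paths takes at most $w_1+\dots+w_k$ steps.*
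2. *For $2\le k\le K$, we have $w_1+\dots+w_k\le161L_k$.*

**Graph-agnostic algorithm.** A *play* of $v$ is a round in which the agent stays at $v$. Feedback received while walking is discarded. Let $n_v$ and $\hat\mu_v$ be the number and the mean of the retained observations of $v$, with $\hat\mu_v=0$ if $n_v=0$. For $\eta\in(0,1)$, define $b_\eta(0)=1$ and

$$b_\eta(n)=\min\Big\{1,\sqrt{\tfrac4n\log\max\{1,\tfrac1{n\eta^2}\}}\Big\}.$$

Each node has an index $U_v$, initially $1$. After every play, and whenever $\eta$ changes, all indices are updated by

$$U_v\leftarrow\min\{U_v,\ \hat\mu_v+b_\eta(n_v)\}.$$

The basic step is a sweep through the planned order. The agent stops at nodes whose index exceeds a slowly rising threshold.

---

**Algorithm 1: Sweep**

**Input:** a depth $\delta\in(0,1]$ and a slope $\sigma\ge0$

1. Set $\bar\theta=\max_vU_v$, $\theta=\bar\theta-\delta$ and $j=1$. Unmark all nodes.
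2. For each node $v$ in the planned order:
   1. Set $h=\lceil w_j/\delta\rceil$. Set $g=h$ if $v$ is marked, and $g=0$ otherwise.
   2. If $U_v\le\theta+\sigma g$, skip $v$ and go on to the next node.
   3. Charge $w_j$, walk to $v$, and set $U^0=U_v$.
   4. *Trial.* Play $v$ until the number $k\ge1$ of plays satisfies $k=h$ or $k(U^0-U_v)\ge w_j$.
   5. If $k=h$, mark every node observed during the trial and add $\sigma g$ to $\theta$.
   6. While $U_v>\theta$: charge $\delta$, play $v$, and add $\sigma$ to $\theta$.
   7. Increase $j$ by one.

---

A trial is *full* if $k=h$ and *short* otherwise. The two stopping conditions keep the index loss of a trial comparable to its price.

Marks take the place of the unknown feedback graph. Full trials at unmarked nodes can be counted through an independent set. A full trial at a marked node raises the threshold, which limits how many such trials occur. The margin $\sigma g$ prevents this rise from overshooting the best index.

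Algorithm 2 runs sweeps of rapidly decreasing depth. It doubles a guess $m$ for their number and a guess $B$ for the regret.

---

**Algorithm 2: Sweep-GG**

**Input:** an initial node $s_0$, the constraint graph $G_c$, the horizon $T$

For epoch $B=1,2,4,\dots$:

1. If $B\ge T$, stay in place until the end. Otherwise set $\eta=B/T$.
2. For stage $m=1,2,4,\dots$:
   1. Set $z_0=\max\{16,\eta^{-2^{-m}}\}$, $z_{i+1}=z_i^{5/4}$ and $\delta_i=\min\{1,\eta z_i/z_0\}$.
   2. Let $M$ be the least $i$ with $\delta_i=1$.
   3. For $i=M-1,\dots,0$, run Sweep$(\delta_{i+1},\ \delta_{i+1}^2z_i^{1/4}/B)$.
   4. Run Sweep$(\eta,0)$.

In addition to the charges in Algorithm 1, each play of $v$ is charged $b_\eta(n_v)$ beforehand. If a charge would bring the total of the epoch above $12B$, the action is not taken. The epoch is then *exhausted* and the next one begins. Observations and indices are never reset.

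---

After planning, the learning statistics take $\mathcal O(K)$ memory.

**Theorem 3.1** *On every instance, Algorithm 2 satisfies $\mathcal R(T)\lesssim\Phi(S,L)$. In particular,*

$$\mathcal R(T)\lesssim\sqrt{\frac{\alpha T\log(eK/\alpha)}{p}}+L\log\log\Big(16+\frac Lc\Big).$$

The proof shows that each sweep brings the largest index much closer to its final value. Once $B$ and $m$ are large enough, with high probability the last sweep of a stage runs until the horizon without exhausting the epoch.

**Corollary 3.1** *Restart Algorithm 2 with horizons $1,2,4,\dots$. The resulting algorithm needs only $G_c$, and it satisfies $\mathcal R(T)\lesssim S+L\log(2+L/c)$ for all $T$.*

**Lower bounds.** Let $\mathcal R^*(G_c)$ be the minimax regret on $G_c$. The maximum is over all reward distributions and all feedback graphs with independence number at most $\alpha$ and edge probabilities at least $p$. The next theorem holds for every starting node, even if the algorithm is given $G_r$ and all its probabilities.

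**Theorem 3.2** *Let $2\le\alpha\le K$, $p\in(0,1]$ and $T\ge1$.*

*(a) Every connected $G_c$ satisfies $\mathcal R^*(G_c)\gtrsim\Phi(S,L)$, unless $\kappa<pT/\alpha<\kappa^{\log\kappa}$. In that range, $\mathcal R^*(G_c)\gtrsim\Phi(S,L)/\log\log(16\kappa)$.*

*(b) For every integer $D\ge1$, some $G_c$ with $K$ nodes and diameter at most $D$ satisfies $\mathcal R^*(G_c)\gtrsim\Phi(S,\min\{K,\alpha D\})$.*

Together with Theorem 3.1, part (b) gives the minimax regret over constraint graphs with $K$ nodes and diameter at most $D$. At every horizon it is

$$\Theta\Big(\Phi\big(\sqrt{\alpha T\log(eK/\alpha)/p},\ \min\{K,\alpha D\}\big)\Big).$$

**Connection to the earlier bound.** The algorithm behind (1) begins by visiting every node, so we compare the bounds for $T\ge K$. Theorem 3.1 and Corollary 3.1 then reduce the first term by a factor of order at least $\sqrt{\log T}$. In the second term, both replace the coefficient $\chi D/\log(1+p_*/2)\asymp\chi D/p_*$ by $L$, and both replace $\log T$ by a factor independent of $T$.

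The planner of Gong and Zhang gives a step into $v$ the length $\mu^*-\mu_v$. Their $D$ can therefore also be read as the diameter $D_\mu$ under these lengths. We count edges because (1) cannot hold under that reading.

**Proposition 3.1** *No algorithm that is given only the graphs and the horizon has regret $\mathcal O((\sqrt T+D_\mu)\log T)$ on all instances with $\chi=2$, $p_*=1$ and $K\le T$.*

## 4 Examples

We evaluate the bounds analytically on three families.

**A line with random feedback.** Let $G_c$ be a line, so that $L=K-1$. Let $G_r$ contain each edge independently with probability $1/2$. With high probability, $\alpha\asymp\log K$ and $\chi\asymp K/\log K$. The travel term in (1) is then at least of order $K^2/p_*$. Ours is $\mathcal O(K\log\log K)$.

**Dependence on the horizon.** On a line with $\alpha=2$ and $p=1$, Theorems 3.1 and 3.2(a) give the following orders.

| $T$ | $S+L$ | Minimax regret |
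|---|---|---|
| $K^{3/2}$ | $K$ | $K$ |
| $K^2/\log K$ | $K$ | $K\log\log K$ |
| $K^2$ | $K\sqrt{\log K}$ | $K\sqrt{\log K}$ |

The middle row rules out a general bound of the form $\mathcal O(S+L)$.

**Grids.** A square grid has $L\asymp\sqrt{\alpha K}$. For $\alpha=\sqrt K$ this is $K^{3/4}$, while $\min\{K,\alpha D\}\asymp K$. The Steiner diameter thus gives a polynomial gain over the diameter.

## References

Agarwal, A.; Khanna, S.; and Patil, P. 2022. A sharp memory-regret trade-off for multi-pass streaming bandits. arXiv:2205.00984.

Arora, R.; Marinov, T. V.; and Mohri, M. 2019. Bandits with feedback graphs and switching costs. *NeurIPS*.

Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.

Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Esposito, E.; Fusco, F.; and Koren, T. 2026. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851.

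Cesa-Bianchi, N.; Dekel, O.; and Shamir, O. 2013. Online learning with switching costs and other adaptive adversaries. *NeurIPS*.

Chartrand, G.; Oellermann, O. R.; Tian, S.; and Zou, H. B. 1989. Steiner distance in graphs. *Časopis pro pěstování matematiky*, 114.

Chen, H.; He, Y.; and Zhang, C. 2023. On interpolating experts and multi-armed bandits. arXiv:2307.07264.

Cohen, A.; Hazan, T.; and Koren, T. 2016. Online learning with feedback graphs without the graphs. *ICML*.

Eldowa, K.; Esposito, E.; Cesari, T.; and Cesa-Bianchi, N. 2023. On the minimax regret for online learning with feedback graphs. *NeurIPS*.

Esposito, E.; Fusco, F.; van der Hoeven, D.; and Cesa-Bianchi, N. 2022. Learning on the edge: Online learning with stochastic feedback graphs. arXiv:2210.04229.

Gao, Z.; Han, Y.; Ren, Z.; and Zhou, Z. 2019. Batched multi-armed bandits problem. *NeurIPS*.

Gong, X.; and Zhang, J. 2025. Efficient graph bandit learning with side-observations and switching constraints. *AAAI*.

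Jia, L.; Lin, G.; Noubir, G.; Rajaraman, R.; and Sundaram, R. 2005. Universal approximations for TSP, Steiner tree, and set cover. *STOC*.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Lykouris, T.; Tardos, É.; and Wali, D. 2020. Feedback graph regret bounds for Thompson Sampling and UCB. *ALT*.

Mannor, S.; and Shamir, O. 2011. From bandits to experts: On the value of side-observations. *NeurIPS*.

Perchet, V.; Rigollet, P.; Chassang, S.; and Snowberg, E. 2016. Batched bandit problems. *Annals of Statistics*, 44(2).

Simchi-Levi, D.; and Xu, Y. 2019. Phase transitions in bandits with switching constraints. arXiv:1905.10825.

Zhang, T.; Johansson, K.; and Li, N. 2022. Multi-armed bandit learning on a graph. arXiv:2209.09419.

## Appendix

### A Proof of Lemma 3.1

Let $N_0=V$. Let $N_i$ be a maximal subset of $N_{i-1}$ with pairwise distances at least $2^i$, and stop at the first $I$ with $|N_I|=1$. Then $2^I\le2D$, and every node is within $2^{i+1}$ of $N_i$.

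Let $W_i$ be the weight of a minimum spanning tree of $N_i$ in the metric $d$. Put $i_0=0$, and let $i_{q+1}$ be the least $i>i_q$ with $W_i\le W_{i_q}/2$. This sequence ends at $I$.

We grow a tree, with edges weighted by $d$, starting from the single node of $N_I$. To extend it from $N_{i_{q+1}}$ to $N_{i_q}$, put $s=2^{i_{q+1}}$. List the new nodes along a path of length at most $2W_{i_q}$, obtained by shortcutting a doubled spanning tree. Cut this path into at most $1+2W_{i_q}/s$ pieces of length at most $s$. Join one end of each piece to its nearest node in $N_{i_{q+1}}$. This adds weight at most $6W_{i_q}+2s$, and each new node is within tree distance $3s$ of the old tree.

Summing geometric series, the subtree on $N_{i_q}$ has weight at most $12W_{i_q}+8D$, and every node is within tree distance $6\cdot2^{i_q}$ of it. For any $i\le I$, the last $i_q\le i$ satisfies $W_{i_q}\le2W_i$. Hence any $k$ nodes lie in a subtree of weight at most $8D+24W_i+6k2^i$.

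Order $V$ by depth-first search of the tree. Visiting $k$ nodes in this order uses each edge of their subtree at most twice, and reaching the first node costs at most $D$. The route therefore has length at most

$$f(k)=\min_{0\le i\le I}\{17D+48W_i+12k2^i\}.$$

Set $f(0)=0$ and $w_j=f(j)-f(j-1)$. These prices are at least $12$, and they are nonincreasing because $f$ is concave. This proves property 1.

For property 2, take the least $i$ with $|N_i|\le k$. Then $W_i\le2L_k$ and $D\le L_k$. There are $k$ nodes with pairwise distances at least $2^{i-1}$, taken from $N_{i-1}$, or from $V$ if $i=0$. Some closed tour through them has length at most $2L_k$, so $k2^i\le4L_k$. Thus $f(k)\le(17+96+48)L_k$. ∎

### B Proof of Theorem 3.1

We use two standard facts about the running means $\hat\mu_{(n)}$ of i.i.d. variables in $[0,1]$ with mean $\mu$. For $N,x>0$ and $\eta\in(0,1)$,

$$\mathbb P\big(\exists n\ge N:|\hat\mu_{(n)}-\mu|>x\big)\le2e^{-2Nx^2},\tag{4}$$

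$$\mathbb P\big(\exists n\ge1:\hat\mu_{(n)}+b_\eta(n)<\mu-x\big)\le15\eta^2/x^2.\tag{5}$$

The first is the maximal Hoeffding inequality. The second is Lemma 9.3 of Lattimore and Szepesvári (2020), and capping the bonus at $1$ does not change its event.

Write $F=\Phi(S,L)$. If $F=T$, there is nothing to prove. Otherwise $S\le F<T$, and the infimum in (2) is attained at some $M_0\ge1$. Put

$$\eta_0=S/T,\qquad \bar L=w_1+\dots+w_\alpha\le161L.$$

For nonnegative $(Y_v)_{v\in V}$, let $\mathrm{Top}(Y)$ be the sum of the $\alpha$ largest entries. Write $\|X\|_4=(\mathbb EX^4)^{1/4}$.

**Settled nodes.** For each node $v$, draw in advance a sequence of rewards and a sequence of uniform coins in $[0,1]$. Its *exposure* $x_v$ is the number of plays so far at its $G_r$-neighbors. The $x$-th such play, made at $u$, reveals the next reward of $v$ if the $x$-th coin is at most $p_{uv}$.

For $\epsilon\in[\eta_0,1]$, let $N_v(\epsilon)$ be the least $N\ge1$ such that, for all $n\ge N$,

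$$|\hat\mu_{v,(n)}-\mu_v|\le\epsilon/3\quad\text{and}\quad b_{\eta_0}(n)\le\epsilon/3.$$

Let $\tau_v(\epsilon)$ be the position of the $N_v(\epsilon)$-th coin of $v$ that is at most $p$. Call $v$ *$\epsilon$-settled* when $x_v\ge\tau_v(\epsilon)$. This implies $n_v\ge N_v(\epsilon)$. Put $Q(\epsilon)=\mathrm{Top}(\tau(\epsilon))$.

Let $u_v\ge0$ be the value of $U_v$ at the horizon, and let $u^*=\max_vu_v$. During an epoch with $\eta\ge\eta_0$,

$$v\text{ is $\epsilon$-settled}\quad\Longrightarrow\quad U_v\le u_v+\epsilon.\tag{6}$$

Indeed, $U_v\le\mu_v+2\epsilon/3$, while every later value of $\hat\mu_v+b_\eta(n_v)$ is at least $\mu_v-\epsilon/3$.

**Lemma B.1** *(i) If $Y_v\ge0$ and $\mathbb P(Y_v>z)\le3e^{-z}$ for all $v$ and $z\ge0$, then $\|\mathrm{Top}(Y)\|_4\lesssim\alpha\kappa$.*

*(ii) For $\epsilon\in[\eta_0,1]$, we have $\|Q(\epsilon)\|_4\lesssim T(\epsilon/\eta_0)^{-15/8}$.*

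*Proof.* (i) Jensen's inequality gives

$$\mathbb Ee^{\mathrm{Top}(Y)/(2\alpha)}\le\frac1\alpha\sum_v\mathbb Ee^{Y_v/2}\le\frac{4K}\alpha.$$

So $\mathrm{Top}(Y)/\alpha$ exceeds $2\log(4K/\alpha)+z$ with probability at most $e^{-z/2}$.

(ii) Put $y=\epsilon/\eta_0$ and $n_0=72\epsilon^{-2}\log(ey)$. Then $b_{\eta_0}(n)\le\epsilon/3$ for $n\ge n_0$. For an integer $x\ge2n_0/p$, the Chernoff bound and (4) give

$$\mathbb P(\tau_v(\epsilon)>x)\le\mathbb P(\mathrm{Bin}(x,p)<px/2)+2e^{-px\epsilon^2/9}\le3e^{-px\epsilon^2/9}.$$

Apply (i) to $Y_v=\frac{p\epsilon^2}9(\tau_v(\epsilon)-\lceil2n_0/p\rceil-1)_+$. Since $c=T\eta_0^2$, we get

$$\|Q(\epsilon)\|_4\lesssim\frac{\alpha(\kappa+\log(ey))}{p\epsilon^2}\lesssim Ty^{-15/8}.\qquad∎$$

A *block* is a set of consecutive plays at one node.

**Lemma B.2** *Every family of disjoint blocks contains at most $\alpha$ "leaders", at distinct nodes, such that each other block precedes a leader whose node is a $G_r$-neighbor of its own.*

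*If every block starts at an $\epsilon$-unsettled node, the non-leaders have total length at most $Q(\epsilon)$. If, in addition, each block at $v$ has length at most $\tau_v(\epsilon)$, the whole family has total length at most $2Q(\epsilon)$.*

*Proof.* Make the last block a leader, delete all blocks at neighbors of its node, and repeat. The nodes of the leaders form an independent set. The earlier blocks deleted with a leader at $v$ all count toward $x_v$ when that leader starts. Under the hypothesis, $x_v<\tau_v(\epsilon)$ at that time. Summing over the leaders gives both bounds. ∎

Apply Lemma B.2 to single plays. At most $2Q(\epsilon)$ plays begin with $\max\{b_{\eta_0}(n_v),|\hat\mu_v-\mu_v|\}>\epsilon$ at the played node $v$. Integrating over $\epsilon$ and using Lemma B.1, we obtain

$$\sum_{\text{plays}}\max\{b_{\eta_0}(n_v),|\hat\mu_v-\mu_v|\}\le H:=S+2\int_{\eta_0}^1Q(\epsilon)\,d\epsilon,\qquad\|H\|_4\lesssim S.\tag{7}$$

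**Accuracy of a sweep.** A *marked trial* is one whose node was marked on arrival. A *tick* is a play in the while loop or in a full marked trial. Each tick contributes $\sigma$ to $\theta$.

**Lemma B.3** *Let $\eta\ge\eta_0$ and $\epsilon\in[\eta_0,1]$. If a sweep starts with $\bar\theta-\delta\le u^*$ and finishes, then at its end*

$$\max_vU_v\le u^*+\epsilon+3\sigma Q(\epsilon).$$

*Proof.* A marked node $v$ was observed in an earlier full trial at one of its neighbors. Prices are nonincreasing, so that trial had length at least the current $h$. Hence $g\le x_v$ whenever $v$ is considered.

Each rise of $\theta$ belongs to a block, which is either a full marked trial or one play of the while loop. Suppose the block starts at an $\epsilon$-settled node. A marked trial starts with $\theta+\sigma h<U_v$, and a play of the loop starts with $\theta<U_v$. By (6), the threshold after the rise is at most $u^*+\epsilon+\sigma$.

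Every other block starts at an unsettled node $v$ and has length $1$ or $h\le x_v<\tau_v(\epsilon)$. By Lemma B.2, these blocks raise $\theta$ by at most $2\sigma Q(\epsilon)$ in total. Therefore, throughout the sweep,

$$\theta\le u^*+\epsilon+\sigma+2\sigma Q(\epsilon).$$

When the sweep skips or leaves $v$, we have $U_v\le\theta+\sigma g$. If $v$ is unsettled at that time, then $g\le x_v\le Q(\epsilon)-1$, which gives the claimed bound on $U_v$. If $v$ is settled, (6) gives it. Indices never increase afterwards. ∎

**Lemma B.4** *If $32F\le B<T$, then epoch $B$ is exhausted with probability $\lesssim(F/B)^4$.*

*Proof.* Note that $\eta\ge\eta_0$.

*Step 1: choosing a stage.* Let $m_*$ be the first stage with $z_0\le16F/S$. Since $1/\eta\le T/S$, the number $\eta^{-2^{-m}}$ is at most $F/S$ for $m\ge M_0$, and at most $2$ for $m\ge T/S$. Hence $m_*\le2\min\{M_0,T/S\}$. As $cT/S=S$, this gives

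$$m_*(L+c)\le4F.\tag{8}$$

Stage $m$ has $M\le5m$, because $(5/4)^{5m}-1\ge2^m$. So the stages up to $m_*$ contain at most $12m_*$ sweeps. In every stage, $z_{i+1}\ge2z_i$.

With the parameters of stage $m_*$, define

$$Z=\sum_{i=0}^{M-1}\delta_iz_i^{3/4}Q(\delta_i/2).$$

For $i<M$ we have $y_i:=\delta_i/(2\eta_0)=Bz_i/(2z_0S)\ge z_i$. Lemma B.1 gives

$$\|Z\|_4\lesssim S\sum_iz_i^{3/4}y_i^{-7/8}\le S\sum_iz_i^{-1/8}\lesssim S.\tag{9}$$

*Step 2: if $Z<B/6$, stage $m_*$ never finishes.* At the start of the stage, $\max_vU_v\le1\le u^*+\delta_M$. Suppose the sweep of depth $\delta_{i+1}$ starts with $\max_vU_v\le u^*+\delta_{i+1}$. Since $\delta_{i+1}\le\delta_iz_i^{1/4}$, its slope satisfies

$$3\sigma Q(\delta_i/2)\le3\delta_iZ/B<\delta_i/2.$$

If it finishes, Lemma B.3 with $\epsilon=\delta_i/2$ gives $\max_vU_v<u^*+\delta_i$. By induction, Sweep$(\eta,0)$, if reached, has the constant threshold $\bar\theta-\eta<u^*$. It can neither skip nor leave a node with $u_v=u^*$.

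*Step 3: the charges up to stage $m_*$.* The bonuses total at most $H$, by (7). We split the other charges into three kinds.

*(a) While loops and full marked trials.* Since $w_j\le\delta h$, these cost at most $\delta$ per tick. The threshold never exceeds $\bar\theta+\sigma$, so a sweep with $\sigma>0$ has at most $\delta/\sigma+1$ ticks. They cost at most $\delta^2/\sigma+1=Bz_i^{-1/4}+1$.

Within a stage, $\sum_iz_i^{-1/4}\le6.3z_0^{-1/4}$. Stage $m_*$ has $z_0\ge16$. Among the earlier stages, $z_0>16$, and each value of $z_0$ is at least the square of the next. So the values $z_0^{-1/4}$ sum to at most $3/2$.

The sweeps with $\sigma=0$ have at most $T$ ticks altogether, each costing $\eta$. Kind (a) therefore costs at most $11B+12m_*$.

*(b) Full unmarked trials.* Fix a sweep. Let $\Gamma_v$ be the total length of its full trials at neighbors $u\ne v$ of $v$ after which $v$ is still unmarked. Put $\Gamma_v=0$ if the sweep is not reached.

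The length of a trial at $u$, and whether it is full, depend only on the past and on the feedback about $u$. Given these, a trial of length $h$ fails to observe $v$ with probability at most $e^{-ph}$. Thus

$$\mathbf 1\{v\text{ unmarked}\}\exp\big(p\cdot\text{total length of the full trials so far at neighbors }u\neq v\big)$$

is a nonnegative supermartingale along the stops of the sweep. The maximal inequality gives $\mathbb P(\Gamma_v\ge x)\le e^{-px}$. By Lemma B.1, $\|\mathrm{Top}(\Gamma)\|_4\lesssim c$.

Apply the first statement of Lemma B.2 to the full unmarked trials of the sweep. The leaders cost at most $\bar L$. The others have total length at most $\mathrm{Top}(\Gamma)$, and each costs $w_j\le h$. Kind (b) costs at most $\bar L+\mathrm{Top}(\Gamma)$ per sweep.

*(c) Short trials.* Those with $j\le\alpha$ cost at most $\bar L$ per sweep. Each of the others has $w_j\le\bar L/\alpha$. Consider one with length $k$ and index drop $\Delta=U^0-U_v$. Then $w_j\le k\Delta$ and $k<w_j/\delta$, so $\eta\le\delta<\Delta\le1$.

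Group these trials, across all sweeps, by the interval $(\delta_i,\delta_{i+1}]$ of stage $m_*$ that contains $\Delta$. By (6), each trial of group $i$ starts at a $(\delta_i/2)$-unsettled node. By Lemma B.2, the group costs at most $\bar L+\delta_{i+1}Q(\delta_i/2)$. All groups together cost at most $M\bar L+Z$.

*Step 4: conclusion.* An interrupted trial and a refused charge add at most $2\bar L+2$. So the charges attempted up to stage $m_*$ total at most $11B+X$, where

$$X=H+Z+\sum_{\text{sweeps}}\mathrm{Top}(\Gamma)+C\,m_*L$$

for a universal constant $C$. By (7), (8) and (9), $\|X\|_4\lesssim F$.

If the epoch is exhausted during these stages, then $X>B$. If it is exhausted later, Step 2 gives $X\ge Z\ge B/6$. Markov's inequality for $X^4$ completes the proof. ∎

**Summing the regret.** Let $\xi_\eta=\sup_{n\ge1}(\mu^*-\hat\mu_{s^*,(n)}-b_\eta(n))_+$. Earlier epochs use larger bonuses, so $\bar\theta\ge U_{s^*}\ge\mu^*-\xi_\eta$ throughout the epoch with parameter $\eta$. Before a play of $v$, we therefore have

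$$\mu^*-\mu_v\le\xi_\eta+(\bar\theta-U_v)+b_\eta(n_v)+|\hat\mu_v-\mu_v|.$$

The bonus is charged. In the while loop, $\bar\theta-U_v\le\delta$, which is also charged.

Consider a trial with $k$ plays. It starts with $\bar\theta-U^0\le\delta$, and it did not end after $k-1$ plays. The values of $U^0-U_v$ before its plays start at zero and are nondecreasing, so they sum to at most $w_j$. Hence $\sum(\bar\theta-U_v)\le h\delta+w_j\le3w_j$ over the trial.

By Lemma 3.1, the prices also cover the rounds spent walking. Apart from the terms $|\hat\mu_v-\mu_v|$, epoch $B<T$ thus has regret at most $48B+T\xi_\eta$. An epoch with $B\ge T$ has regret at most $B$.

Let $E_B$ be the event that epoch $B$ begins. For $B<T$, (5) gives

$$\mathbb E[T\xi_\eta\mathbf 1_{E_B}]\le T\int_0^\infty\min\{\mathbb P(E_B),15\eta^2/x^2\}\,dx\le8B\sqrt{\mathbb P(E_B)}.$$

Lemma B.4 gives $\mathbb P(E_B)\lesssim(F/B)^4$ for $B\ge64F$. Using (7) for the remaining terms,

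$$\mathcal R(T)\le\mathbb EH+\sum_{B=1,2,4,\dots}56B\sqrt{\mathbb P(E_B)}\lesssim F.$$

The second bound in the theorem follows from (10) below. ∎

### C Proofs of (3) and Corollary 3.1

Let $S<T$ and $\lambda=\log(T/S)/\log(2+L/S)$. For $M=\lceil\log_2(2+\lambda)\rceil$ we have $(T/S)^{2^{-M}}\le2+L/S$. This choice and $M=0$ prove the upper bound in (3).

Conversely, let $M\ge1$ and $y=(T/S)^{2^{-M}}$. Since $\log y\le\log(2+L/S)+yS/L$, we get $\lambda\le2^M(1+2yS/L)$. Hence $S+L\log(2+\lambda)\lesssim ML+Sy$, which proves (3).

Put $A=\log(2+L/c)$. We have $\log(T/S)=\log(S/c)\le A+S/L$. So (3) yields

$$\Phi(S,L)\lesssim S+L\log\Big(2+\frac{A}{\log(2+L/S)}\Big).\tag{10}$$

This bound also holds when $S\ge T$.

For the corollary, the run with horizon $2^j\le T$ has $S_j=\sqrt{c2^j}$, and $\sum_jS_j\lesssim S$. A run with $S_j\le c$ has regret at most $2^j\le S_j$. For the other runs, we sum the last term of (10) over three ranges.

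- If $S_j\ge LA$, the term is $\mathcal O(S_j)$.
- There are $\mathcal O(\log(2+A))$ runs with $L\le S_j<LA$. Together they contribute $\mathcal O(L\log^2(2+A))=\mathcal O(LA)$.
- There are $\mathcal O(A)$ runs with $c<S_j<L$, and the $i$-th longest has $\log(2+L/S_j)\gtrsim i$. For a universal $C$, they contribute at most $L\sum_{i\le CA}\log(2+CA/i)=\mathcal O(LA)$. ∎

### D Proof of Theorem 3.2

An *$(a,m,W)$-barrier*, with $a\ge2$, consists of disjoint sets $V_1,\dots,V_a\subseteq V$ and subsets $C_i\subseteq V_i$ of size $m$ with the following property. Every walk that lasts $n$ rounds and meets more than $11a/12$ of the sets $V_i$ spends at least $\min\{n,W\}$ rounds outside $\bigcup_iC_i$.

The feedback graph of the barrier is the disjoint union of cliques on the $V_i$, with one further clique on the remaining nodes if there are any. All its edge probabilities equal $p$.

**Lemma D.1** *Put $c'=a\log(1+m)/p$ and $S'=\sqrt{c'T}$. On this feedback graph, the worst-case regret $R$ of any algorithm satisfies $R\gtrsim\Phi(S',W)$.*

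*Proof.* In the null instance $\mathbb P_0$, rewards are Bernoulli$(1/2)$ on $\bigcup_iC_i$ and zero elsewhere. Let $T_i(t)$ be the number of rounds up to $t$ spent in $V_i$.

*Step 1: change of measure.* We claim that for $t\le T$ and $0\le n\le3t/4$,

$$\mathbb P_0(T_i(t)\le n)\ge\tfrac1{48}\quad\Longrightarrow\quad R\gtrsim t\min\Big\{1,\sqrt{\tfrac{\log(1+m)}{pn}}\Big\}.\tag{11}$$

Here $1/0=\infty$. Raise the mean of a uniformly random node of $C_i$ by

$$\epsilon=\min\Big\{\tfrac12,\sqrt{\tfrac{\log(1+m/192)}{4pn}}\Big\}.$$

Draw in advance the feedback for the successive rounds spent in each clique. The event $E=\{T_i(t)\le n\}$ depends on the feedback in $V_i$ only through its first $\lfloor n\rfloor$ rounds.

On these rounds, the likelihood ratios of the $m$ alternatives are independent under $\mathbb P_0$. Each has mean $1$ and second moment at most $(1+4p\epsilon^2)^n$. Their average thus has variance at most $(e^{4p\epsilon^2n}-1)/m\le1/192$. By Cauchy–Schwarz, the mixture gives $E$ probability at least

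$$\mathbb P_0(E)-\sqrt{\mathbb P_0(E)/192}\ge\mathbb P_0(E)/2.$$

On $E$, the regret is at least $\epsilon t/4$. Since $\log(1+m/192)\ge\log(1+m)/192$, this proves (11).

Some $i$ has $\mathbb E_0T_i(T)\le T/a$, and hence $\mathbb P_0(T_i(T)\le3T/(2a))\ge1/3$. So

$$R\gtrsim\min\{T,S'\}\ge1.\tag{12}$$

*Step 2: one window.* Let $0\le2t\le t'\le T$. Call the window $(t,t']$ *incomplete* if the agent misses at least $a/12$ of the sets $V_i$ during it.

At most $a/24$ sets have $T_i(t)>24t/a$. If the window is incomplete, at least $a/24$ sets therefore have $T_i(t')\le\min\{t,24t/a\}$. If this happens with $\mathbb P_0$-probability at least $1/2$, then some fixed $i$ has this property with probability at least $1/48$. In that case (11) gives, for a universal $c_0>0$,

$$R\ge c_0t'\min\{1,\sqrt{c'/t}\}.\tag{13}$$

*Step 3: many windows.* By (12), there is an integer $B\lesssim R$ with

$$B>\max\{4R,\ R/c_0,\ 2\min\{T,S'\}\}.$$

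If $B>T$, we are done. Otherwise $c'\le S'\le B/2$. Put $t_0=0$, $t_1=B$ and $t_{j+1}=\lceil B\sqrt{t_j/c'}\rceil$ for $j\ge1$. While $t_j\le T$, we have $t_{j+1}\ge2t_j$. Let $J\ge1$ be the last index with $t_J\le T$.

Each of the $J$ windows $(t_j,t_{j+1}]$ with $j<J$ has length at least $B$. For each of them, (13) would give $R\ge c_0B$, which is false. So each is incomplete with probability less than $1/2$. A round outside $\bigcup_iC_i$ costs $1/2$, so the barrier property gives $R\ge J\min\{B,W\}/4$. Since $B>4R$, it follows that $R\ge JW/4$.

Put $t_*=4B^2/c'$. For $j\ge1$ we have $t_{j+1}\le\sqrt{t_*t_j}$. Therefore

$$\Big(\frac{2B}{S'}\Big)^2=\frac{t_*}T>\frac{t_*}{t_{J+1}}\ge\Big(\frac{t_*}B\Big)^{2^{-J}}\ge\Big(\frac T{S'}\Big)^{2^{-J}}.$$

Taking $M=J+1$ in (2) gives $\Phi(S',W)\le(J+1)W+2B\lesssim R$. ∎

The null instance has tied means. At a fixed horizon, regret is continuous in the Bernoulli means, so requiring a unique best node does not change the result.

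**The statistical term.** Partition $V$ into $\alpha$ parts of size at least $\lfloor K/\alpha\rfloor$. This gives an $(\alpha,\lfloor K/\alpha\rfloor,0)$-barrier. By (12), every $G_c$ satisfies

$$\mathcal R^*(G_c)\gtrsim\min\{T,S\}.\tag{14}$$

If $W\le20\alpha$, then $\Phi(S,W)\lesssim\min\{T,S\}$. To see this for $S<T$, take $M=\lceil T/S\rceil$ and use $\alpha T\le S^2$. Thus (14) proves (a) when $L\le20\alpha$. On the complete graph, it proves (b) when $\min\{K,\alpha D\}\le20\alpha$. We exclude these cases below.

**Part (a).** Put $S_0=\sqrt{\alpha T/p}$. We first show that

$$\mathcal R^*(G_c)\gtrsim\Phi(S_0,L).\tag{15}$$

Suppose $\alpha\le4$, so that $L\le3D$. Choose nodes $x,x'$ at distance $D$. Put $V_1=\{v:d(x,v)\le D/2\}$, $V_2=V\setminus V_1$, $C_1=\{x\}$ and $C_2=\{x'\}$. A walk that meets both parts and one of $x,x'$ visits at least $\lfloor D/2\rfloor$ other nodes. This is a $(2,1,\lfloor D/2\rfloor)$-barrier with independence number $2$.

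Suppose $\alpha\ge5$, and let $k=\lfloor(\alpha-1)/2\rfloor$. Any $\alpha$ nodes are covered by five sets of size at most $k$ with a common node. Hence $L\le5L_k$, and so $L_k\ge8k$.

Take $k$ terminals whose smallest connecting tree has $L_k$ edges. Along a closed tour of this tree of length $2L_k$, select every $s$-th position, where $s=\lceil2L_k/k\rceil\le3L_k/k$. This selects at most $k$ nodes. Add the terminals, and then further tree nodes until exactly $2k$ nodes are selected. Let the sets $V_i=C_i$ be these singletons.

Joining selected nodes at distance at most $s$ gives a connected graph. So a walk that misses fewer than $k/6$ selected nodes can be extended to a connected subgraph containing all terminals by adding at most $sk/6\le L_k/2$ edges. The walk therefore has at least $L_k/2$ distinct nodes, of which at least $L_k/4$ are not selected. This is a $(2k,1,L_k/4)$-barrier with independence number $2k+1\le\alpha$.

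In both cases, Lemma D.1 gives (15).

It remains to replace $S_0$ by $S=S_0\sqrt\kappa$. If $pT/\alpha\le\kappa$, then $S\ge T$ and (14) suffices. Otherwise let $M$ attain $\Phi(S_0,L)$. If $M=0$, then (15) suffices. For $M\ge1$, put $y=(T/S_0)^{2^{-M}}$. By (14) and (15),

$$\mathcal R^*(G_c)\gtrsim S+ML+S_0y.$$

If $y\ge\kappa$, then $\Phi(S,L)\le(M+1)L+S\sqrt y\le2ML+S_0y$, and we are done.

If $y<\kappa$, let $M'\ge0$ be the least integer with $2^{M'}\ge\log\kappa$. Then

$$\Phi(S,L)\le(M+M')L+eS.$$

We always have $M'\lesssim\log\log(16\kappa)$. If $pT/\alpha\ge\kappa^{\log\kappa}$, then $y<\kappa$ forces $2^{M+1}>\log\kappa$, so $M'\le2M$. This proves (a).

**Part (b).** Put $\ell=\lfloor\min\{D,K/\alpha\}/8\rfloor$ and $m=\lfloor K/(2\alpha)\rfloor$. Attach $\alpha$ paths of $2\ell$ nodes to a center. Attach a set $C_i$ of $m$ leaves to the far end of path $i$. This uses at most $1+3K/4\le K$ nodes, and we attach the rest to the center. The diameter is $4\ell+2\le D$.

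For $i\ge2$, let $V_i$ consist of $C_i$ and the outer $\ell$ nodes of path $i$. Let $V_1$ contain all other nodes.

If $\alpha=2$, a walk that meets both parts crosses the middle of path $2$. If it also meets some $C_i$, it visits the outer $\ell$ nodes of path $i$.

If $\alpha\ge3$, a walk that meets more than $11\alpha/12$ parts meets at least $\max\{2,\alpha/2\}$ of $V_2,\dots,V_\alpha$. It visits the inner $\ell$ nodes of each corresponding path.

In both cases we have an $(\alpha,m,\alpha\ell/2)$-barrier with independence number $\alpha$. Since $\log(1+m)\asymp\kappa$ and $\alpha\ell\asymp\min\{K,\alpha D\}$, Lemma D.1 proves (b). ∎

### E Proof of Proposition 3.1

For odd $n$, let $G_c$ be a grid with $n$ columns and $n^2$ rows, and let $T=K=n^3$. Odd rows have mean $1/2$. Each even row is a wall of mean $0$ with one door of mean $1/2$. The doors alternate between the first and last columns.

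The agent starts in the first row. Fix a node $z$ in the last row. The feedback graph consists of the cliques $\{z\}$ and $V\setminus\{z\}$, with $p_*=1$.

In instance I, $\mu_z=1/2$, and the route through the doors shows that $D_\mu\le1/2$. In instance II, $\mu_z=1$ and $D_\mu\le n^2+n$.

Suppose the stated bound held. On instance II, every round away from $z$ costs at least $1/2$. So the agent reaches $z$ within $\mathcal O(n^2\log n)$ rounds with probability at least $1/2$. The same is true on instance I, because the two instances are indistinguishable until $z$ is reached.

Split the walls into $\Omega(n^2)$ disjoint consecutive pairs. Passing a pair without entering a node of mean $0$ takes at least $n$ rounds in the row between its walls. A walk of $\mathcal O(n^2\log n)$ rounds can do this for only $\mathcal O(n\log n)$ pairs. The regret on instance I is therefore $\Omega(n^2)$, which contradicts the assumed bound $\mathcal O(n^{3/2}\log n)$. ∎
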